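# A short convergence proof for the distributed subgradient method with double averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed subgradient method with double averaging (${\rm DSA}_2$) of Liu, Li and Shi minimizes an average of nonsmooth convex functions over a network. Its main guarantee is an $O(1/\sqrt t)$ objective error at every local test point. This note gives a short, self-contained proof that involves no auxiliary centralized trajectory. Each agent minimizes a local model, communication replaces these models by convex combinations, and this cannot lower the sum of their minimum values. That sum therefore telescopes directly. The argument works for every norm and prox-function, and reduces the constant $13+6\sqrt n/(1-\sigma_2(P))$ to $1+4\sqrt{2n}/(1-\sigma_2(P))$. The same inequality also covers problems with coupled constraints, where it gives an $O(1/t)$ bound on the squared constraint violation.

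## 1 Introduction

This note concerns convex optimization by a group of agents, each of which knows one term of the objective and communicates only with its neighbors. Classical guarantees for the nonsmooth case apply to a running average of the test points. Liu, Li and Shi [1] obtained a guarantee for the test points themselves by distributing the quasi-monotone method of Nesterov and Shikhman [2]. In the notation of Sections 2 and 3, their main result [1, Theorem 1] is

$$
f(x_{i,t})-f(x^*)\le\frac1{\sqrt{t+1}}\Big(\Big(13+\frac{6\sqrt n}{1-\sigma_2(P)}\Big)\frac{L^2}{\gamma}+\gamma R^2\Big).\tag{1}
$$

For *distributed dual methods*, the standard analysis is that of Duchi, Agarwal and Wainwright [3]. It constructs a fictitious centralized run of dual averaging [4], bounds the regret of that run, and shows that every agent stays close to it. The proof in [1] follows this plan. The recent monograph [5, Section 3.3] also works with an auxiliary sequence, and its regret bound contains the same constant as (1).

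For *convergence of the test points*, Cutkosky [6] isolated the effect of querying subgradients at running averages. His conversion can replace the opening calculation in [1], but it leaves the distributed regret analysis to be done. Related algorithms are studied in [7] for directed graphs and in [8] for stochastic problems. Last-iterate bounds for a different algorithm, the projected decentralized subgradient method, are given in [9].

The contribution of this note has two parts.

- We prove a sharper form of (1) from two short lemmas, with no centralized run and hence no regret bound for one. Table 1 compares the ingredients. We also account for the initial points, which the proof in [1] implicitly takes to be zero (Remark 2).
- We deduce rates for constraint-coupled problems by making three substitutions in the resulting inequality. Two of these rates are of better order than those in [1, Theorem 2].

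**Table 1.** Ingredients of the proofs.

| | Proof in [1] | [3] combined with [6] | This note |
|---|---|---|---|
| Auxiliary points | Centralized run and its averages | Centralized run | None |
| Separate regret lemma | Yes | Yes | No |
| Network estimate | Expansion in powers of $P$, $l_1$ mixing bound | Expansion in powers of $P$, $l_1$ mixing bound | One-step contraction |

*Notation:* $\|\cdot\|$ is an arbitrary norm on $\mathbb R^m$, $\|\cdot\|_*$ is its dual, and $\|\cdot\|_2$ is the Euclidean norm. For a vector $a$, we write $a(i)$ for its $i$th entry and $a_+$ for its positive part. The all-ones vector is $\mathbf 1$, and $\sigma_2(P)$ is the second largest singular value of $P$. Sums over agents run from $1$ to $n$.

## 2 Problem Statement and Preliminaries

This section recalls the setting of [1] and two elementary facts.

### 2.1 Problem statement

A network of $n\ge2$ agents is to solve

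$$
\min_{x\in\mathcal X}\ f(x)=\frac1n\sum_i f_i(x),\tag{2}
$$

where $\mathcal X\subseteq\mathbb R^m$ is closed and convex and contains $0$. A minimizer $x^*$ is assumed to exist.

**Assumption 1.** Every $f_i$ is convex and $L$-Lipschitz on $\mathcal X$. As in [1], the subgradients used by the agents satisfy $\|\nabla f_i(x)\|_*\le L$.

**Assumption 2.** The weight matrix $P=[p_{ij}]$ is doubly stochastic. Its entries are positive on the diagonal and on the edges of a connected undirected graph, and zero elsewhere.

The matrix $P^{\rm T}P$ is then stochastic, irreducible and positive semidefinite. By the Perron–Frobenius theorem, its largest eigenvalue $1$ is simple, with eigenvector $\mathbf 1$. Hence $\sigma:=\sigma_2(P)<1$ and

$$
\|Pw\|_2\le\sigma\|w\|_2\quad\text{for all }w\perp\mathbf 1.\tag{3}
$$

### 2.2 The prox-function

**Assumption 3.** The function $d:\mathcal X\to[0,\infty)$ satisfies $d(0)=0$ and
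$$
d(y)\ge d(x)+\langle\nabla d(x),y-x\rangle+\tfrac12\|y-x\|^2\quad\text{for all }x,y\in\mathcal X.
$$

Let $M$ be an affine function plus $c\,d$, where $c>0$, and let $u$ minimize $M$ on $\mathcal X$. We use the standard growth inequality

$$
M(x)\ge M(u)+\tfrac c2\|x-u\|^2\quad\text{for all }x\in\mathcal X.\tag{4}
$$

To check it, note that for $0<\theta<1$ strong convexity gives
$$
M(u)\le M\big((1-\theta)u+\theta x\big)\le(1-\theta)M(u)+\theta M(x)-\tfrac c2\theta(1-\theta)\|x-u\|^2 .
$$
Subtract $M(u)$, divide by $\theta$, and let $\theta\to0$.

## 3 The Distributed Algorithm and Its Local Models

In this section we rewrite ${\rm DSA}_2$ as a recursion on functions and relate this viewpoint to earlier work.

### 3.1 Development of the local models

Fix parameters $0<\gamma_0\le\gamma_1\le\cdots$ and initial points $x_{i,0}\in\mathcal X$. Write $g_{i,t}=\nabla f_i(x_{i,t})$. Starting from $s_{i,0}=g_{i,0}$, ${\rm DSA}_2$ computes

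$$
\hat x_{i,t+1}=\arg\min_{x\in\mathcal X}\Big\{\Big\langle\sum_{k=0}^t s_{i,k},x\Big\rangle+\gamma_td(x)\Big\},\tag{5a}
$$
$$
x_{i,t+1}=\frac{t+1}{t+2}\,x_{i,t}+\frac1{t+2}\,\hat x_{i,t+1},\tag{5b}
$$
$$
s_{i,t+1}=\sum_jp_{ij}s_{j,t}+g_{i,t+1}-g_{i,t}.\tag{5c}
$$

Let $z_{i,t}=\sum_{k<t}s_{i,k}$. Summing (5c) over time gives

$$
z_{i,0}=0,\qquad z_{i,t+1}=\sum_jp_{ij}z_{j,t}+g_{i,t}.\tag{6}
$$

Each subgradient defines an $L$-Lipschitz affine minorant of $f_i$ on $\mathcal X$,
$$
\ell_{i,t}(x)=f_i(x_{i,t})+\langle g_{i,t},x-x_{i,t}\rangle .
$$
Set $\gamma_{-1}=\gamma_0$ and $\hat x_{i,0}=0$, and define the *local models*

$$
M_{i,0}=\gamma_{-1}d,\qquad M_{i,t+1}=\sum_jp_{ij}M_{j,t}+\ell_{i,t}+(\gamma_t-\gamma_{t-1})d.\tag{7}
$$

By (6), $M_{i,t}$ equals $\langle z_{i,t},\cdot\rangle+\gamma_{t-1}d$ up to an additive constant. Its minimizer on $\mathcal X$ is therefore $\hat x_{i,t}$. Let $\mu_{i,t}$ be its minimum value. Then $\mu_{i,0}=0$, and (4) reads

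$$
M_{i,t}(x)\ge\mu_{i,t}+\frac{\gamma_{t-1}}2\|x-\hat x_{i,t}\|^2\quad\text{for all }x\in\mathcal X.\tag{8}
$$

### 3.2 Relation to existing results

Recursion (6) is the dual update of [3], as observed in [1]. For a single agent, the proof of Lemma 1 below is essentially the estimate-sequence argument of [2]. Its averaging inequality (11) appears, in equivalent forms, in [1, 2, 6]. The first step of Lemma 2 is the usual stability argument for regularized minimizers [3, 4].

Summing local potentials by means of double stochasticity is familiar from primal methods, where the potential is the squared Euclidean distance to $x^*$ [10]. With other prox-functions, such arguments typically require the Bregman divergence to be convex in its second argument. The work [11] discusses this restriction and avoids it, for relatively smooth problems, by mixing in the dual space.

The step that shortens the present proof is to apply this summation to the minimum values $\mu_{i,t}$. No extra hypothesis is needed, because the minimum of an average of functions is always at least the average of their minima.

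## 4 Convergence Properties Analysis

Assumptions 1–3 hold throughout this section. Put
$$
r_t=\max_{i,j}\|\hat x_{i,t}-\hat x_{j,t}\|,\qquad\rho=\max_i\|x_{i,0}\|.
$$

### 4.1 Basic convergence analysis

**Lemma 1.** For every agent $i$, every $t\ge0$ and every $x\in\mathcal X$,

$$
(t+1)f(x_{i,t})\le\frac1n\sum_j\sum_{k=0}^t\ell_{j,k}(x)+\gamma_td(x)+\sum_{k=0}^t\Big(\frac{L^2}{2\gamma_{k-1}}+2Lr_k\Big)+3L\rho.\tag{9}
$$

**Proof.** Let $\varepsilon_k=L^2/(2\gamma_{k-1})+Lr_k$. For any agents $i,j$ and any $y\in\mathcal X$, inequality (8) and the Lipschitz continuity of $\ell_{i,k}$ give
$$
\begin{aligned}
M_{j,k}(y)+\ell_{i,k}(y)&\ge\mu_{j,k}+\frac{\gamma_{k-1}}2\|y-\hat x_{j,k}\|^2+\ell_{i,k}(\hat x_{i,k})-L\big(\|y-\hat x_{j,k}\|+r_k\big)\\
&\ge\mu_{j,k}+\ell_{i,k}(\hat x_{i,k})-\varepsilon_k,
\end{aligned}
$$
where the second line completes the square. Average over $j$ with weights $p_{ij}$ and minimize over $y$. Since the last term of (7) is nonnegative,

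$$
\mu_{i,k+1}-\sum_jp_{ij}\mu_{j,k}\ge\ell_{i,k}(\hat x_{i,k})-\varepsilon_k.\tag{10}
$$

For $k\ge1$, (5b) says that $\hat x_{i,k}=(k+1)x_{i,k}-kx_{i,k-1}$. The affine function $\ell_{i,k}$ lies below $f_i$ and agrees with it at $x_{i,k}$, so

$$
\ell_{i,k}(\hat x_{i,k})\ge(k+1)f_i(x_{i,k})-kf_i(x_{i,k-1}).\tag{11}
$$

For $k=0$ we have $\ell_{i,0}(\hat x_{i,0})\ge f_i(x_{i,0})-L\rho$.

Insert these bounds into (10), average over the agents, and sum over $k=0,\dots,t$. The columns of $P$ sum to one, so both sides telescope:

$$
\frac{t+1}n\sum_jf_j(x_{j,t})\le\frac1n\sum_j\mu_{j,t+1}+\sum_{k=0}^t\varepsilon_k+L\rho.\tag{12}
$$

Summing (7) in the same way bounds the first term on the right:
$$
\frac1n\sum_j\mu_{j,t+1}\le\frac1n\sum_jM_{j,t+1}(x)=\frac1n\sum_j\sum_{k=0}^t\ell_{j,k}(x)+\gamma_td(x).
$$
Finally, $(t+1)x_{j,t}=x_{j,0}+\sum_{k=1}^t\hat x_{j,k}$ for every $j$. Replacing each $x_{j,t}$ by $x_{i,t}$ therefore increases the left side of (12) by at most $L\big(2\rho+\sum_{k=0}^tr_k\big)$. This proves (9). ∎

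**Remark 1.** The proof uses only that $P$ is doubly stochastic. Connectivity enters through $r_k$ alone.

### 4.2 Disagreement analysis

**Lemma 2.** For every $t\ge0$,

$$
r_t\le\frac{\sqrt{2n}\,L}{(1-\sigma)\gamma_{t-1}}.\tag{13}
$$

**Proof.** Fix $i,j,t$ and let $v=\hat x_{j,t}-\hat x_{i,t}$. Adding (8) for $M_{i,t}$ at $\hat x_{j,t}$ to (8) for $M_{j,t}$ at $\hat x_{i,t}$ gives
$$
\gamma_{t-1}\|v\|^2\le\langle z_{i,t}-z_{j,t},v\rangle .
$$
Let $w_k\in\mathbb R^n$ be the orthogonal projection of the vector $(\langle z_{l,k},v\rangle)_{l=1}^n$ onto $\mathbf 1^\perp$. This projection commutes with $P$, and $|\langle g_{l,k},v\rangle|\le L\|v\|$. Hence (6) and (3) yield
$$
w_0=0,\qquad\|w_{k+1}\|_2\le\sigma\|w_k\|_2+\sqrt n\,L\|v\|,
$$
and so $\|w_t\|_2\le\sqrt n\,L\|v\|/(1-\sigma)$. The projection preserves differences of entries, so
$$
\gamma_{t-1}\|v\|^2\le w_t(i)-w_t(j)\le\sqrt2\,\|w_t\|_2\le\frac{\sqrt{2n}\,L\|v\|}{1-\sigma}.
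$$
This proves (13). ∎

### 4.3 Non-ergodic convergence rate

**Theorem 1.** Let Assumptions 1–3 hold, let $d(x^*)\le R^2$, and take $\gamma_t=\gamma\sqrt{t+1}$ with $\gamma>0$. Put
$$
K=1+\frac{4\sqrt{2n}}{1-\sigma_2(P)}.
$$
Then, for every agent $i$ and every $t\ge0$,

$$
f(x_{i,t})-f(x^*)\le\frac1{\sqrt{t+1}}\Big(\frac{KL^2}\gamma+\gamma R^2\Big)+\frac{3L\rho}{t+1}.\tag{14}
$$

In particular, (1) holds for all $t\ge0$ when the agents start at $0$. More generally, it holds whenever $\gamma\rho\le4L\sqrt{t+1}$.

**Proof.** By Lemma 2 and the inequality $1+\sum_{k=1}^tk^{-1/2}\le2\sqrt{t+1}$,

$$
\sum_{k=0}^t\Big(\frac{L^2}{2\gamma_{k-1}}+2Lr_k\Big)\le\frac{KL^2}2\sum_{k=0}^t\frac1{\gamma_{k-1}}\le\frac{KL^2}\gamma\sqrt{t+1}.\tag{15}
$$

Take $x=x^*$ in (9), use $\ell_{j,k}(x^*)\le f_j(x^*)$, and divide by $t+1$. This gives (14).

If $\gamma\rho\le4L\sqrt{t+1}$, the last term of (14) is at most $12L^2/(\gamma\sqrt{t+1})$. Since $4\sqrt2<6$, (1) follows. ∎

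**Remark 2.** The text of [1] allows arbitrary initial points, but some condition on them is necessary for (1). Take $\mathcal X=\mathbb R$, $f_i(x)=|x|$, $d(x)=x^2/2$ and $x_{i,0}=\rho$. At $t=0$ the left side of (1) equals $\rho$, while the right side does not depend on $\rho$. The last step in the proof of [1, Lemma 4] uses $x_{i,0}=0$ for its $k=0$ term. Theorem 1 contains that case and gives a valid bound for every other initialization.

## 5 Extension to Constraint-Coupled Distributed Optimization

This section applies the preceding estimates to the second problem treated in [1],
$$
F^*=\min\Big\{\sum_jf_j(x_j):\ x_j\in\mathcal X_j,\ \sum_jh_j(x_j)\le0\Big\}.
$$
The sets $\mathcal X_j$ are compact and convex. The functions $f_j$ and the components of $h_j:\mathcal X_j\to\mathbb R^m$ are closed and convex. For $\lambda\ge0$, define
$$
\psi_j(\lambda)=\max_{x\in\mathcal X_j}\big\{-f_j(x)-\langle\lambda,h_j(x)\rangle\big\},
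$$
and let $x_j(\lambda)$ be a maximizer. Then $-h_j(x_j(\lambda))$ is a subgradient of $\psi_j$ at $\lambda$.

As in [1], we assume that there is a dual optimum $\lambda^*\ge0$ with $F^*=-\sum_j\psi_j(\lambda^*)$, and that the dual subgradients are bounded. We take $D$ with $\|h_j(x_j(\lambda))\|_2^2\le D$ for all $j$ and all $\lambda\ge0$, so that each $\psi_j$ is $\sqrt D$-Lipschitz.

The dual decomposition method of [1] runs (5) on the functions $\psi_j$ over $\{\lambda\ge0\}$, with $d(\lambda)=\frac12\|\lambda\|_2^2$. Denote its test points by $\lambda_{j,t}$. In this section, $x_{j,t}$ denotes the recovered primal point $\frac1{t+1}\sum_{k=0}^tx_j(\lambda_{j,k})$.

**Theorem 2.** In this setting, let Assumption 2 hold, and take $\lambda_{j,0}=0$ and $\gamma_t=\gamma\sqrt{t+1}$. Put $\beta_t=n/\sqrt{t+1}$ and $B=2\gamma\|\lambda^*\|_2+\sqrt{2KD}$. Then, for all $i$ and $t\ge0$,
$$
\sum_j\big(\psi_j(\lambda_{i,t})-\psi_j(\lambda^*)\big)\le\beta_t\Big(\frac{KD}\gamma+\frac\gamma2\|\lambda^*\|_2^2\Big),
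$$
$$
\Big\|\Big(\sum_jh_j(x_{j,t})\Big)_+\Big\|_2\le\beta_tB,
$$
$$
-\beta_tB\|\lambda^*\|_2\le\sum_jf_j(x_{j,t})-F^*\le\beta_t\frac{KD}\gamma .
$$

**Proof.** Let $G\ge0$ be the dual error on the left of the first bound. Put $\Delta=\sum_jf_j(x_{j,t})-F^*$ and $H=\sum_jh_j(x_{j,t})$. The affine minorants are now
$$
\ell_{j,k}(\lambda)=-f_j(x_j(\lambda_{j,k}))-\langle\lambda,h_j(x_j(\lambda_{j,k}))\rangle .
$$
For $\lambda\ge0$, convexity bounds their average over $k=0,\dots,t$ by $-f_j(x_{j,t})-\langle\lambda,h_j(x_{j,t})\rangle$. Thus (9) and (15), with $L^2=D$ and $\rho=0$, give

$$
G+\Delta+\langle\lambda,H\rangle\le\beta_t\Big(\frac{KD}\gamma+\frac\gamma2\|\lambda\|_2^2\Big)\quad\text{for all }\lambda\ge0.\tag{16}
$$

The definition of $\psi_j(\lambda^*)$ gives $\Delta+\langle\lambda^*,H\rangle\ge0$, and hence $\Delta\ge-\|\lambda^*\|_2\|H_+\|_2$.

Taking $\lambda=\lambda^*$ in (16) bounds $G$. Taking $\lambda=0$ bounds $\Delta$ from above. Taking $\lambda=H_+/(\beta_t\gamma)$ gives
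$$
\|H_+\|_2^2\le2\beta_t^2KD+2\beta_t\gamma\|\lambda^*\|_2\|H_+\|_2 .
$$
Therefore $\|H_+\|_2\le\beta_tB$, and the lower bound on $\Delta$ follows. ∎

**Remark 3.** Theorem 2 gives order $1/t$ for the squared constraint violation and $t^{-1/2}$ for the absolute primal error. The corresponding orders in [1, Theorem 2] are $t^{-1/2}$ and $t^{-1/4}$.

The constants are not all comparable. In particular, the dual bound stated in [1] has no factor $n$ in front of $\gamma\|\lambda^*\|_2^2/2$, and in that form it fails. Take $n=\gamma=400$, $P=\mathbf 1\mathbf 1^{\rm T}/n$, $\mathcal X_j=[0,2]$, $f_j(x)=x$ and $h_j(x)=1-x$. Then $\psi_j(\lambda)=|\lambda-1|-1$ and $\lambda^*=D=1$. The dual error at $t=0$ is $400$, whereas that bound equals $133+200=333$.

## 6 Conclusion

The non-ergodic rate of ${\rm DSA}_2$ follows from a telescoping inequality for the minimum values of the agents' own models, together with a one-step contraction estimate. No comparison with a centralized run is needed. The proof improves the constants of the main theorem of [1], makes the role of the initial points explicit, and extends directly to coupled constraints.

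## References

[1] C. Liu, H. Li and Y. Shi. A unitary distributed subgradient method for multi-agent optimization with different coupling sources. arXiv:1809.06008. Statements and numbering refer to the preprint.

[2] Yu. Nesterov and V. Shikhman. Quasi-monotone subgradient methods for nonsmooth convex minimization. *Journal of Optimization Theory and Applications*, 165:917–940, 2015.

[3] J. C. Duchi, A. Agarwal and M. J. Wainwright. Dual averaging for distributed optimization: convergence analysis and network scaling. *IEEE Transactions on Automatic Control*, 57:592–606, 2012.

[4] Yu. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 120:221–259, 2009.

[5] D. Yuan, A. Proutiere and G. Shi. Multi-agent online optimization. arXiv:2612.43892.

[6] A. Cutkosky. Anytime online-to-batch conversions, optimism, and acceleration. arXiv:1903.00974, 2019.

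[7] S. Liang, L. Wang and G. Yin. Distributed quasi-monotone subgradient algorithm for nonsmooth convex optimization over directed graphs. *Automatica*, 101:175–181, 2019.

[8] O. Eisen, R. Dorfman and K. Y. Levy. Enhancing parallelism in decentralized stochastic convex optimization. arXiv:2506.00961, 2025.

[9] H. Wu, C. Yin, Y. Dai and L. Wang. Optimal last-iterate rates for the projected decentralized stochastic subgradient method. arXiv:2611.11992, 2026.

[10] A. Nedić, A. Ozdaglar and P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. *IEEE Transactions on Automatic Control*, 55:922–938, 2010.

[11] J. Qiu, Z. Zeng, L. Mei and J. Zhang. A new kernel regularity condition for distributed mirror descent: broader coverage and simpler analysis. arXiv:2603.12838, 2026.
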